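# Long Steps with Bidirectional Search: Oscillation and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzaga proposed to replace the line search of primal interior methods by a search over the affine scaling and centering directions together. He built on it a path-following algorithm that multiplies an estimated penalty multiplier by a factor $r$ before each search. We determine what exact searches of this kind can guarantee on problems with $n$ variables, starting from the central trajectory.

His algorithm converges if $1-r\le 1/(21\sqrt n)$. It can oscillate forever whenever $r(1-r)\ge C/\sqrt n$, where $C$ is an absolute constant. If the multiplier is never allowed to rise after the first reduction, returning to the trajectory can take $\Omega((1-r)^2n)$ searches, which is tight for $r$ bounded away from zero. Karmarkar's method with the same search, started at the analytic center and given the optimal value, can need $\Omega(n)$ iterations to halve the gap. This is also tight. All the examples have three-dimensional feasible sets.

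## 1 Introduction

Gonzaga [5] showed that the primal interior directions then in use are combinations of two projected vectors $c_p$ and $e_p$. Minimizing over both coefficients gives at least as good a step as a line search. He combined this bidirectional search with a rule for the penalty multiplier and suggested the bold reduction factor $r=0.1$. We ask whether the better step makes bold reductions safe, or improves the worst-case bounds.

With exact searches, and with $C$ an absolute constant, the answers are as follows.

- From a central start, the algorithm converges when $1-r\le 1/(21\sqrt n)$ (Theorem 3.1).
- This range is best possible up to a constant. If $r(1-r)\ge C/\sqrt n$, there are a problem and a central start for which the iterates alternate forever between two regions away from the optimum (Theorem 4.1).
- On one fixed problem, from an open set of non-central starts, the algorithm fails for every adaptive choice of factors in $[0.1,1]$ (Theorem 4.1).
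- The oscillation uses increases of the multiplier, but forbidding them has a price. After one reduction by $r$ from a central start, $\Omega((1-r)^2n)$ searches may be needed, however the later multipliers are chosen (Theorem 5.1). For $r\ge1/2$, short steps achieve the same reduction in $O(1+(1-r)\sqrt n)$ iterations.
- The bidirectional search does not improve Karmarkar's bound of $O(n)$ iterations for halving the gap from the analytic center (Theorem 5.2).

**The problem:** We consider
$$\text{minimize } c'x\quad\text{subject to } Ax=Ax^0,\ x\ge0, \tag{1}$$
where $x^0>0$ is in $\mathbb R^n$, the feasible set is bounded, and the cost is not constant on it. The optimal value is $\hat v$, and $\operatorname{gap}(x)=c'x-\hat v$. We use the reciprocal $t=1/\epsilon$ of the penalty multiplier and write
$$F(x)=-\sum_i\log x_i,\qquad f_t(x)=t\,c'x+F(x),\qquad \theta=1-r.$$
The feasible minimizer of $f_t$ is *central with parameter $t$*. For $t=0$ it is the analytic center.

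**The search:** At an interior point $x$ let $X=\operatorname{diag}(x)$. Let $c_p,e_p$ be the projections of $Xc$ and $e=(1,\dots,1)'$ onto $\operatorname{Null}(AX)$. A *search with parameter $t$* returns the minimizer of $f_t$ among the positive points
$$x+X(-\alpha c_p+\beta e_p),\qquad \alpha\ge0,\ \beta\in\mathbb R. \tag{2}$$
At a central point this region is one-dimensional. All later searches in our examples are two-dimensional. Their results do not change if the sign of $\alpha$ is left free.

**The algorithm:** Define
$$\bar t(x)=\frac{c_p'e_p}{\|c_p\|^2},\qquad \delta(x)=\|e_p-\bar t(x)c_p\|=\min_t\|e_p-tc_p\|.$$
Thus $\delta$ measures the distance to the central trajectory. When $\bar t(x^{k-1})>0$, Algorithms 6.1 and 6.2 of [5] obtain $x^k$ by a search from $x^{k-1}$ with
$$t_k=\bar t(x^{k-1})/r. \tag{3}$$
They stop when $1/t_k$ falls below a tolerance. A separate rule covers $\bar t\le0$, a case that does not arise in our runs of (3). The implementation in [5] approximates the search by quasi-Newton steps; we analyze the exact search.

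**Earlier work:** Powell [11] showed that Karmarkar's original algorithm [6] can need $\Omega(n)$ iterations. Section 5 borrows his idea of keeping the iterates near a finely faceted boundary. His example is planar, so two independent directions span its whole space, and it gives no bound for (2).

Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Mut and Terlaky [9] obtained nearly $\sqrt n$ for a predictor-corrector method. The exponential bound in [1] concerns methods confined to a neighborhood of the central path, which (2) does not impose. Examples of non-convergence are known for affine scaling [7] and for a primal-dual corrector method [3]. We know of no earlier one for (3).

Two other techniques we use are established: the study of search directions near faces [8], and the repetition of constraints to shape the central path [4].

Section 2 prepares three lemmas. Sections 3 and 4 treat small and large reductions under (3). Section 5 treats multipliers that stay small, and Karmarkar's method.

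## 2 The tools

### 2.1 Polytopes and search planes

We describe a problem by $n$ affine functions on a three-dimensional affine space, called *slacks*, which must be nonnegative. Repetitions are allowed. Taking the slacks as variables gives the form (1).

Let $c(h)$ be the change of cost along a vector $h$, and put $g=-\nabla F$ and $H=\nabla^2F$ in the three-dimensional space. The vectors $c_p,e_p$ correspond to $H^{-1}c,H^{-1}g$. Hence the steps $h$ in (2) and the estimate $\bar t$ satisfy
$$Hh=-\alpha c+\beta g,\qquad \bar t=\frac{g(H^{-1}c)}{c(H^{-1}c)}. \tag{4}$$
The *search plane* is obtained by allowing all real $\alpha,\beta$.

### 2.2 Leaving and reaching an edge

**Lemma 2.1** *Let $(a,b,\zeta)$ be affine coordinates in which the cost is $L\zeta$ plus a constant, $L>0$. Suppose that*
$$F=-w\log a-\log b-p_aa-p_bb+\varphi(\zeta)+R(a,b,\zeta),\qquad w\in\{1,2\}.$$
*At an interior point $(\bar a,\bar b,\bar\zeta)$ assume*
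$$|\bar\zeta|\le1,\quad \tfrac1{10}\le\bar b/\bar a\le10,\quad 0\le p_a,p_b\le10/\bar a,\quad \|\nabla R\|,\|\nabla^2R\|\le K,$$
*where $K\ge1$ and $\eta=K\bar a$ is below a small absolute constant. Then, at this point:*

*(i) $\delta\ge1$, and the search plane has an equation $b=\omega a+E$, where $E$ is affine with all coefficients $O(\eta)$ and*
$$\omega=\frac{\bar b+p_b\bar b^2}{\bar a+p_a\bar a^2/w}.$$

*(ii) $L\bar t=-\varphi'+O(K)$.*

*(iii) If $-\varphi'\ge2K$, every step $h$ in the search plane with $\|h\|\le5$, $h_a\ge1/4$ and $\varphi''h_\zeta\le0$ has $\alpha>0$.*

**Proof:** For $h=(\bar a,\bar b,0)$ we have $c(h)=0$, $g(h)\ge w+1-O(\eta)$ and $h'Hh=w+1+O(\eta)$. So $\delta\ge g(h)/\sqrt{h'Hh}\ge1$. In particular $c$ and $g$ are independent.

Multiply the first two rows of (4) by $\bar a^2/w$ and $\bar b^2$ respectively:
$$\begin{aligned}h_a+O(\bar a\eta)\|h\|&=\beta\,(\bar a+p_a\bar a^2/w+O(\bar a\eta)),\\ h_b+O(\bar a\eta)\|h\|&=\beta\,(\bar b+p_b\bar b^2+O(\bar a\eta)).\end{aligned} \tag{5}$$
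The errors on the left are linear in $h$, and both coefficients of $\beta$ are positive and of order $\bar a$. Eliminating $\beta$ gives (i), since $\bar a,\bar b=O(\eta)$.

For $h=H^{-1}c$ we have $\beta=0$, so $h_a,h_b=O(\bar a\eta)|h_\zeta|$. Since $g_a,g_b=O(1/\bar a)$, formula (4) gives $L\bar t=g_\zeta+O(\eta)$. This proves (ii).

Under the hypotheses of (iii), (5) gives $\beta=\Omega(1/\bar a)$, so $\beta>5$. The third row of (4) gives $L\alpha=\beta g_\zeta-(Hh)_\zeta\ge\beta K-5K>0$. ∎

**Lemma 2.2** *Let $\Phi(u)=\sum_i(\lambda_iu_i-w_i\log u_i)+R(u)$ be smooth and strictly convex, with $\lambda_i,w_i>0$. Suppose its domain contains the box $0<u_i\le2w_i/\lambda_i$, and that $|\partial_iR|\le\eta\lambda_i$ there, with $\eta<1/2$. Then the minimizer of $\Phi$ lies in the box and satisfies $|w_i/u_i-\lambda_i|\le\eta\lambda_i$.*

**Proof:** In the box, $\partial_i\Phi$ is negative when $u_i\le w_i/(2\lambda_i)$ and positive when $u_i=2w_i/\lambda_i$. So the box contains a stationary point. By convexity it is the global minimizer, and stationarity gives the estimate. ∎

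### 2.3 Making a point central

Two more slacks suffice to make a chosen point central and to aim the first search.

**Lemma 2.3** *Let $F_0$ be a barrier, $V$ an interior point and $d$ a vector with $c(d)<0$. Let $w$ be a positive integer and $\gamma_1\ne\gamma_2$. There are unique linear forms $\ell_1,\ell_2$ with $\ell_i(d)=\gamma_i$ such that, on $\ker c$,*
$$w(\ell_1+\ell_2)=\nabla F_0(V),\qquad w(\gamma_1\ell_1+\gamma_2\ell_2)=-\nabla^2F_0(V)d. \tag{6}$$
*Add $w$ copies of each slack $1+\ell_i(x-V)$. For the new barrier $F_1$, the form $\nabla^2F_1(V)d$ is a negative multiple of $c$, and*
$$\nabla F_1(V)=\Lambda c,\qquad \Lambda=\frac{\nabla F_0(V)d-w(\gamma_1+\gamma_2)}{c(d)}. \tag{7}$$

**Proof:** System (6) is nonsingular, and $d$ is complementary to $\ker c$. By (6), both $\nabla F_1(V)$ and $\nabla^2F_1(V)d$ vanish on $\ker c$, so they are multiples of $c$. Evaluating them on $d$ gives (7) and the sign. ∎

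## 3 Small reductions

This section is a standard short-step argument. The one extra task is to show that recomputing $\bar t$ does not cancel the progress.

Let $\psi(s)=s-\log(1+s)$ and $\|h\|_x=\|X^{-1}h\|$. The Newton decrement of $f_t$ at $x$ is $\lambda=\|e_p-tc_p\|$. We use these facts from [10, §4.1] and [12]:

- $f_t(x+h)\ge f_t(x)-\lambda\|h\|_x+\psi(\|h\|_x)$ for feasible steps $h$.
- A damped Newton step decreases $f_t$ by at least $\psi(\lambda)$.
- If $\lambda<1$, then $f_t(x)-\min f_t\le\psi(-\lambda)$, and the full Newton step reaches an interior point with decrement at most $\lambda^2$.

For $t>0$, both Newton steps belong to (2).

**Theorem 3.1** *Let $x^0$ be central with parameter $t_0>0$, and let $0<\theta\le1/(21\sqrt n)$. The iterates of (3) satisfy $\delta(x^k)\le1/80$ and*
$$\bar t(x^k)\ge(1+0.9\theta)^kt_0,\qquad \operatorname{gap}(x^k)\le 2n/\bar t(x^k).$$

**Proof:** Put $\vartheta=\theta/r$ and $\mu=\bar t\|c_p\|\le\sqrt n$, so that $\vartheta\mu\le1/20$. We show that the conditions $\bar t>0$ and $\delta\le\vartheta\mu/4$ are preserved. A superscript $+$ refers to the next iterate.

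For $t=(1+\vartheta)\bar t$, orthogonality gives $\lambda^2=\delta^2+\vartheta^2\mu^2\le\frac{17}{16}\vartheta^2\mu^2$. The search does at least as well as the full Newton step. Hence the new decrement of $f_t$ satisfies $\psi(\lambda^+)\le\psi(-\lambda^2)$, and
$$\lambda^+\le1.1\lambda^2\le0.06\,\vartheta\mu.$$

The step $h$ does not increase $f_t$. Since $\psi(s)\ge s^2/(2+2s)$, we get $\|h\|_x\le2\lambda/(1-2\lambda)<0.12$. The formula $\|c_p\|=\min_y\|X(c-A'y)\|$ then gives $\|c_p^+\|\ge0.88\|c_p\|$. Consequently
$$|\bar t^+/t-1|\le\frac{\lambda^+}{t\|c_p^+\|}\le0.07\vartheta .$$
It follows that $\bar t^+\ge(1+0.9\vartheta)\bar t$, that $\mu^+\ge0.8\mu$, and that $\delta^+\le\lambda^+\le\vartheta\mu^+/4$.

Finally, $\delta\le1$ makes $X^{-1}(e-e_p+\bar tc_p)/\bar t$ a feasible dual slack vector. Its duality gap is at most $(n+\sqrt n)/\bar t$. ∎

## 4 Large reductions: oscillation

We now allow the factor in (3) to be a number $r_k$ that changes with $k$.

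**Theorem 4.1** *There are absolute constants $C,\kappa>0$ with the following property. Let $0<r<1$ and $r(1-r)\ge C/\sqrt n$. There are a three-dimensional problem (1) with $n$ variables and a central point $x^0$ with parameter $t_0>0$ such that every run with $r_1=r$ and $r_k\in[r,1]$ for $k\ge2$ satisfies, for all $k$,*
$$t_k\le 3t_0/r,\qquad \operatorname{gap}(x^k)\ge\tfrac\kappa3\operatorname{gap}(x^0),\qquad \operatorname{gap}(x^{2k})\ge0.99\operatorname{gap}(x^0).$$
*The same problem has a nonempty relatively open set of starts from which every run with all $r_k\in[r,1]$ keeps the gap bounded away from zero. The data are rational if $r$ is.*

In particular, the algorithm never stops if its tolerance is small.

The example is a tetrahedron with two opposite edges of nearly constant cost. Near the expensive edge, $\bar t$ is large and the search jumps to the cheap edge. Near the cheap edge, $\bar t$ is small and the search jumps back.

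### 4.1 The construction

Fix a small rational $\kappa>0$, and then a large integer $M_0$. In this section the constants in $O(\kappa)$ and $O(\kappa^2)$ do not depend on $\kappa$, while other constants may. The symbol $o(1)$ refers to $M_0\to\infty$. All estimates are uniform in $r$ and $n$.

On the simplex $x_1+\dots+x_4=1$, $x\ge0$, define
$$c=(1+\kappa,\,1-\kappa,\,-1+\kappa,\,-1-\kappa),\qquad p=(-\kappa,\,\kappa,\,\kappa,\,-\kappa),$$
$$M=\frac{M_0}r,\qquad T=M+\frac{Mr}{2\theta},\qquad q=Mp-Tc.$$
Add $N=n-6$ copies of the slack $1-q(x)/N$. Since $\|q\|\le3T\le3M_0/(r\theta)$, a large $C$ ensures $N\ge\|q\|^2$. These slacks are then at least $1/2$ on the simplex. Their barrier is $q(x)$ plus a function with gradient and Hessian $O(1)$.

Write $t=T+M\tau$, so that the large linear part of $f_t$ is
$$tc+q=M(\tau c+p).$$
We choose $t_0=T-M/4$. Then $t_1=t_0/r$ corresponds to $\tau_1=\frac14+\frac{3\theta}{4r}$. Set
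$$V=(\tfrac34-\kappa^2,\tfrac14-\kappa^2,\kappa^2,\kappa^2),\qquad B=(0,0,\tfrac12,\tfrac12),$$
$$\sigma=\frac{1-2\kappa^2}{M(\tau_1c+p)(V-B)}=\frac{1+O(\kappa)}{2M\tau_1},\qquad Y=B+\sigma(1,1,-1,-1).$$

Apply Lemma 2.3 with $d=Y-V$, $w=1$ and $\gamma_2=9\gamma_1$, choosing $\gamma_1$ so that $\Lambda=-t_0$. This adds the last two slacks. The point $x^0=V$ is now central with parameter $t_0$, and its search line passes through $Y$.

We check that the new slacks are harmless. By (7), $10\gamma_1=M(p-c/4)(d)+O(1)$. Also $c(d)=-2+O(\kappa)$ and $p(d)=O(\kappa)$. Solving (6) gives
$$\frac{\ell_1}M=-\Big(\frac1{40}+O(\kappa)\Big)c+\frac98p+o(1),\qquad \frac{\ell_2}M=-\Big(\frac9{40}+O(\kappa)\Big)c-\frac18p+o(1).$$

On the edge $x_1=x_2=0$ we have $c(x-V)=-2+O(\kappa)$ and $p(x-V)=O(\kappa)$. Both new slacks are therefore $\Omega(M)$ there.

On the segment $x_3=x_4=0$, $|x_1-x_2|\le0.1$, put $\Delta=\frac12-x_1+x_2\in[0.4,0.6]$. Then $c(x-V)=-\kappa\Delta+4\kappa^2$ and $p(x-V)=\kappa\Delta$. So both values $\ell_i(x-V)/M$ are at least $\kappa\Delta/10-O(\kappa^2)-o(1)$, and the slacks are again $\Omega(M)$.

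Since $\|\ell_i\|=O(M)$, the barrier of the new slacks has gradient and Hessian $O(1)$ in fixed neighborhoods of this edge and this segment.

### 4.2 The iterations

Consider the following sets of interior points:
$$U_+=\{x_3,x_4<3/M,\quad |x_4/x_3-1|<0.01,\quad |x_1-x_2|<0.1\},$$
$$U_-=\{x_1,x_2<3/M,\quad |x_2/x_1-1|<0.01,\quad |x_3-x_4|<0.1\}.$$

**Lemma 4.2** *On $U_\pm$ we have $\bar t=T\pm M+O(1)>0$. An iteration with any factor in $[r,1]$ maps $U_-$ into $U_+$ and $U_+$ into $U_-$.*

**Proof:** On the simplex,
$$\begin{aligned}q&=M-2M(1+\kappa)x_1-2M(1-\kappa)x_2-(T-M)c\\ &=M-2M(1-\kappa)x_3-2M(1+\kappa)x_4-(T+M)c.\end{aligned}$$
Use the coordinates $(x_1,x_2,c+1)$ on $U_-$ and $(x_3,x_4,c-1)$ on $U_+$. Lemma 2.1 applies with $w=1$, $K=O(1)$, $\eta=o(1)$, and linear $\varphi$ with $-\varphi'=T\pm M\ge M_0/2$. This gives the formula for $\bar t$.

Start in $U_-$. The search parameter satisfies
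$$t\le\bar t/r=\frac M{2\theta}+O(1/r)=T-\frac M2+o(1)M,$$
so $\tau\le-1/4$. The search plane is $x_2=\omega x_1+E$, with $0.97\le\omega\le1.03$ and coefficients of $E$ that are $o(1)$.

Parametrize this plane by $(x_3,x_4)$. Both coefficients of $M(\tau c+p)$ are then $2M|\tau|(1+O(\kappa))$. Where $x_3,x_4\le5/M$ on the plane, we have $|x_1-x_2|\le0.05$. There, the terms of $f_t$ other than this linear part and $-\log x_3-\log x_4$ have gradient $O(1)$. By Lemma 2.2, the minimizer over the whole plane has
$$x_3,x_4=\frac{1+O(\kappa)+o(1)}{2M|\tau|}.$$
Thus $x_3,x_4\le2.1/M$ and $|x_4/x_3-1|\le0.005$, and the minimizer lies in $U_+$. By Lemma 2.1(iii) it has $\alpha>0$, so it is the result of the search.

From $U_+$ we have $t\ge\bar t$, hence $\tau\ge1-o(1)$. The same argument applies with the pairs $(x_1,x_2)$ and $(x_3,x_4)$ exchanged. ∎

**Proof of Theorem 4.1:** By the choice of $\sigma$, the derivative of $f_{t_1}$ along $d$ at $Y$ is
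$$M(\tau_1c+p)(d)-\frac{d_1+d_2}\sigma+O(1)=O(1).$$
The second derivative is $\Omega(\sigma^{-2})$ within distance $\sigma/2$ of $Y$. Hence $x^1=Y+O(\sigma^2)\in U_-$.

By Lemma 4.2, the later iterates alternate between $U_+$ and $U_-$, and $t_k\le(T+M+O(1))/r\le3t_0/r$.

The vertex $(0,0,0,1)$ is feasible, so $\hat v=-1-\kappa$. The gap is at most $2+2\kappa$ at $V$, at least $0.9\kappa$ on $U_-$, and at least $2$ on $U_+$. For the open set of starts, take $U_+$. All operations in the construction are rational. ∎

## 5 Large reductions that are not undone

A natural repair of (3) is $t_k=\max\{t_{k-1},\bar t(x^{k-1})/r\}$. The next theorem covers this rule, recentering at a fixed multiplier, and every other rule that does not retract the first reduction.

**Theorem 5.1** *There is an absolute constant $C$ such that, if $0<r<1$ and $\theta^2n\ge C$, some three-dimensional problem (1) with $n$ variables has a central point $x^0$, with parameter $t_0>0$, for which the following holds. Searches with any parameters $t_k\ge t_0/r$ give*
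$$\delta(x^k)\ge1,\qquad \operatorname{gap}(x^k)\ge(1-\theta/4)\operatorname{gap}(x^0)\qquad(1\le k\le\theta^2n/C).$$

**Theorem 5.2** *There is an absolute constant $C$ such that, for $n\ge C$, some three-dimensional problem (1) with $n$ variables and analytic center $x^0$ has the following property. Let each iteration minimize Karmarkar's potential $n\log(c'x-v_k)+F(x)$ over (2), with any bounds $v_k\in[\hat v-\operatorname{gap}(x^0),\hat v]$. Then $\operatorname{gap}(x^k)\ge\frac34\operatorname{gap}(x^0)$ for all $k\le n/C$.*

**Tightness:** For $t=t_0/r$, every problem satisfies $f_t(x^0)-\min f_t\le n(1/r-1+\log r)$ [2, §11.5]. While $\delta\ge1$, a search gains at least $\psi(1)$. So $O(1+\theta^2n)$ searches reach $\delta<1$ when $r$ is bounded away from zero.

Likewise, (2) contains Karmarkar's direction [5, Lemma 3.1]. With $v_k=\hat v$ the potential falls by a constant per iteration [6], so $O(n)$ iterations halve the gap from the analytic center.

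The example is a gutter with two side walls and a tiled floor. Each search crosses the gutter and advances by one tile. The first tiles are long, so that they can be reached from a central point, and the later ones are short.

### 5.1 The gutter

For a large integer $m$ and $1\le i\le2m$, put
$$L_i=\frac m{i^2}+\sqrt{\frac mi},\qquad s_1=0,\qquad s_{i+1}=s_i+L_i.$$
The sequence $L_i$ decreases and $i^2L_i$ increases. Also $1/2\le L_i\le2m$, $\sum L_i\le5m$, and $L_i\ge1$ for $i\le m$.

The variables are $(s,u,y)$, and the cost is $-s$ plus a constant. The slacks are two copies each of $1+y$ and $1-y$, together with
$$b_i=u-s_is+\frac{s_i^2}2+(-1)^i\frac{L_i^2}{16}\,y,\qquad 1\le i\le2m.$$
Let $F_0$ be their barrier. For $j\le m$, *chart $j$* consists of the coordinates
$$a=1-(-1)^jy,\qquad b=b_j/L_j^2,\qquad \zeta=(s_j-s)/L_j.$$
Let $G_j$ be the box $0\le a,b\le1$, $|\zeta|\le1/4$ in this chart.

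**Lemma 5.3** *On $G_j$ we have $b_i\ge L_j^2/8$ for $i\ne j$. The function $F_0+2\log a+\log b$ has gradient and Hessian $O(L_j)$ there, in chart $j$.*

**Proof:** Put $D_i=s_i-s_j$, and note that $|D_i|\ge\max\{L_i,L_j\}$ for $i\ne j$. Then
$$b_i=L_j^2b+\frac{D_i^2}2+D_iL_j\zeta+\frac{(-1)^iL_i^2-(-1)^jL_j^2}{16}\,y\ \ge\ \frac{D_i^2}8. \tag{8}$$
The $a$- and $b$-derivatives of $\log b_i$, and the squared norm of its gradient, are therefore $O((L_i^2+L_j^2)/D_i^2)$.

From $|D_i|\ge L_j+(|i-j|-1)/2$ we get $\sum_{i\neq j}L_j^2/D_i^2=O(L_j)$. For $i>j$ we have $L_i\le L_j$. For $i<j$ we have $|D_i|\ge\min\{i,j-i\}L_i/4$, so $\sum_{i<j}L_i^2/D_i^2=O(1)$. The opposite side wall contributes $O(1)$. This bounds the Hessian and two components of the gradient.

The remaining component is $-\sum_{i\ne j}L_jD_i/b_i$. Split the sum into three ranges.

- If $i=j+k$ with $0<|k|\le j/2$, then $D_i/(kL_j)$ lies in $[4/9,4]$ and equals $1+O(|k|/j)$. By (8), $L_jD_i/b_i=2/k+O(k^{-2}+j^{-1})$. The terms $2/k$ cancel in pairs, leaving $O(1)$.
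- If $i<j/2$, then $|D_i|\ge jL_j/2$. These terms total $O(1)$.
- If $i>3j/2$, then $D_i\ge(i-j)L_i\ge\sqrt{mi}/3$. These terms total $O(L_j)$. ∎

### 5.2 The central start

We fix three large absolute constants in the order $J,M,\gamma$, and take $m\ge J$. In this subsection, implied constants may depend on $J$, but not on $M,\gamma$ or $m$.

In chart $J$ let
$$V=(1,\tfrac18,\tfrac14),\qquad Y=(0,0,\tfrac18),\qquad d=Y-V.$$
Apply Lemma 2.3 with $w=m$, $\gamma_1=\gamma$ and $\gamma_2=2\gamma$. The resulting barrier $F_1$ has $4m+4$ slacks.

**Lemma 5.4** *There is a constant $K_0\ge1$, depending only on $J$, such that the following hold for sufficiently large $\gamma$.*

*(i) For $J\le j\le m$, the new slacks are positive on $G_j\cap\{\zeta\le1/5\}$. There, $F_1+2\log a+\log b$ has gradient and Hessian of norm at most $K_0L_j$ in chart $j$.*

*(ii) $\nabla F_1(V)=\Lambda c$ with $M\le\Lambda\le\Lambda_1$, where $\Lambda_1$ does not depend on $m$.*

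*(iii) No slack of $F_1$ decreases along the direction $(s,u,y)=(1,s_{2m},0)$.*

**Proof:** Measure vectors and forms in the coordinates $(s/m,\,u/m^2,\,y/m)$. In these coordinates the boxes $G_j$ are uniformly bounded, and the map from chart $j$ has Jacobian of norm $O(L_j/m)$.

At $V$, every $b_i$ is at least $L_J^2/8=\Omega(m^2)$. Hence $\|\nabla\log b_i\|=O(1+L_i^2/m)$. These norms, together with those for the side walls, sum to $O(m)$. Between $V$ and $Y$, each slack changes by $O(1)$ times its value at $V$. So $\nabla F_0(V)$ and $\nabla^2F_0(V)d$ are both $O(m)$. Now (6) gives
$$\ell_i(h)=i\gamma\,h_s/d_s+O(\|h\|), \tag{9}$$
where $h_s$ is the increment of $s$ and $d_s=L_J/8$.

On the sets in (i), $s-s(V)\ge L_J/20$. For large $\gamma$ the new slacks are thus at least $\gamma/3$, and their logarithms have gradients $O(1)$. In chart $j$, the $2m$ copies contribute $O(L_j)$ to the gradient and $O(L_j^2/m)=O(L_j)$ to the Hessian. With Lemma 5.3 this proves (i).

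Formula (7) gives $\Lambda=(3\gamma+O(1))\,8m/L_J$, which proves (ii). Part (iii) follows from (9) and $s_i\le s_{2m}$. ∎

Given $t_0\ge0$ and a positive integer $N$, define the cost by
$$z=z_0-(s-s(V)),\qquad z_0=\frac N{t_0+\Lambda},$$
and add $N$ copies of the slack $z$. The full barrier is $F=F_1-N\log z$. Then $x^0=V$ is central with parameter $t_0$. The added Hessian is a multiple of $cc'$, so the first search still runs along $d$.

A nonzero recession direction $h$ would satisfy $\Lambda c(h)=\nabla F_1(V)h<0$, which $z\ge0$ forbids. So the feasible set is bounded. By Lemma 5.4(iii), $\hat v=0$. Moreover, $\nabla F_1(V)(x-V)\le4m+4$ for feasible $x$, since each slack contributes at most one. Hence $z\le z_0+m$ on the feasible set.

### 5.3 The walk

**Lemma 5.5** *Suppose that*
$$z_0-5m\ge\sqrt N,\qquad t_k\ge\frac N{z_0-5m}+M\quad\text{for all }k. \tag{10}$$
*Then $\delta(x^k)\ge1$ and $z(x^k)\ge z_0-5m$ for $1\le k\le m-J$.*

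**Proof:** In chart $j$ define
$$W_j=\Big\{0<a\le\frac{30}{ML_j},\quad 0.1\le\frac ba\le0.15,\quad 0.05\le\zeta\le0.2\Big\}.$$
For $J\le j\le m$ we have $z_0-5m\le z\le z_0$ on $G_j$. Lemma 2.1 applies on $W_j$ with $w=2$, $p_a=p_b=0$, $\varphi=-N\log z$, $K=K_0L_j$ and $\eta\le30K_0/M$. It therefore suffices to prove that $x^k\in W_{J+k-1}$.

We shall apply Lemma 2.2 near an edge $a=b=0$. Let $\tau$ be the value of $t_k-N/z$ at the point where the search line or plane meets that edge. By (10), $\tau\ge M$ and $N/z^2\le1$. On the box of Lemma 2.2, $z$ varies by $O(1/\tau)$, so the $z$-derivative of $t_kz-N\log z$ is $\tau+O(1/\tau)$. Together with Lemma 5.4(i), this shows that the relative error in Lemma 2.2 is $O(K_0/M)$.

*The first search.* In chart $J$ the line is $(\xi,\ \xi/8,\ 1/8+\xi/8)$. The main terms of $f_{t_1}$ are $\tau L_J\xi/8-3\log\xi$. The minimizer has $\xi\le25/(\tau L_J)$ and lies in $W_J$.

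*The later searches.* Start in $W_j$, and let $\omega\in[0.1,0.15]$ be the current value of $b/a$. The search plane is $b=\omega a+E$. Mark chart $j+1$ by primes and put $\rho=L_{j+1}/L_j=1+O(1/J)$. The definitions give
$$a'=2-a,\qquad \rho\zeta'=\zeta+1=\rho^2b'-b+\frac12+\frac{1+\rho^2}{16}(a'-1).$$
Up to errors $O(1/J+K_0/M)$ in the coefficients, with absolute implied constants, the plane is therefore
$$\zeta'=\tfrac38-2\omega+(\omega+\tfrac18)a'+b'.$$
On it, the main terms of the penalized function are
$$\tau L_{j+1}\big((\omega+\tfrac18)a'+b'\big)-2\log a'-\log b'.$$
By Lemma 2.2, up to relative errors of the same order, the minimizer has
$$a'=\frac2{\tau L_{j+1}(\omega+1/8)},\qquad \frac{b'}{a'}=\frac{\omega+1/8}2.$$
The second formula contracts $\omega$ toward $1/8$; this is why the side walls are doubled. Taking $J$ and then $M$ large, we obtain
$$a'\le\frac{10}{ML_{j+1}},\qquad 0.11\le b'/a'\le0.14,\qquad 0.07\le\zeta'\le0.18.$$
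So the minimizer lies in $W_{j+1}$.

In chart $j$ the step has $h_a>1$, $h_\zeta<0$ and $\|h\|\le5$. Also $-\varphi'=L_jN/z\ge L_j\Lambda\ge2K$. Lemma 2.1(iii) gives $\alpha>0$, so this point is the result of the search. ∎

**Proof of Theorem 5.1:** Take
$$m=\Big\lfloor\frac{\theta^2n}{200\Lambda_1}\Big\rfloor,\qquad N=n-4m-4\ge\frac n2,\qquad t_0=\frac{4\Lambda}\theta .$$
Then $z_0\ge\theta n/(10\Lambda)$ and $5m\le\theta z_0/4$. For large $C$, the first condition in (10) holds. The second holds because
$$\frac N{z_0-5m}+M\le(t_0+\Lambda)\Big(1+\frac\theta3\Big)+\Lambda\le t_0+4\Lambda=(1+\theta)t_0\le\frac{t_0}r.$$
Lemma 5.5 gives the result. ∎

**Proof of Theorem 5.2:** Take $t_0=0$, $N=\lfloor n/12\rfloor$ and $m=\lfloor N/(20\Lambda_1)\rfloor$. Add constant slacks equal to one to bring the total to $n$; they change neither $F$ nor the search regions. Now $V$ is the analytic center, $z_0=N/\Lambda$, and $5m\le z_0/4$. For large $n$, the first condition in (10) holds.

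A minimizer of the potential over (2) satisfies the first-order conditions for the convex function $f_t$ with $t=n/(z-v_k)$, where $z$ is its cost. So it also minimizes $f_t$ there; this is [5, Lemma 5.1]. Since $z-v_k\le3z_0$,
$$t\ge\frac n{3z_0}\ge4\Lambda\ge\frac N{z_0-5m}+M.$$
The potential does attain its minimum at each step. Indeed, letting $t\to\infty$ in Lemma 5.5 shows that $z\ge z_0-5m>0$ on the whole search region. Lemma 5.5 now gives the result. ∎

## 6 Conclusions

From central starts, the interval of factors next to $1$ for which rule (3) with exact searches is always safe has length $\Theta(1/\sqrt n)$. Outside it, the freedom to move in a plane can return the iterates almost to their initial cost again and again. If the multiplier is instead held down, the classical bound for one long step is attained, even with exact bidirectional searches.

The examples do not depend on perfect arithmetic in the later iterates. The searches land in $U_\pm$ and $W_j$ with fixed margins. Lemmas 4.2 and 5.5 therefore remain true if each search returns a feasible point whose slacks are within a sufficiently small constant relative error of the exact ones.

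Two cases remain open here. Theorem 4.1 does not cover very small factors, $r=O(1/\sqrt n)$. Theorems 5.1 and 5.2 concern a bounded reduction of the gap, and we have not shown that their cost recurs at every later stage of accuracy.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Applied Algebra and Geometry* 2, 2018.

[2] S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

[3] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Applied Numerical Mathematics* 59, 2009.

[4] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software* 21, 2006.

[5] C. C. Gonzaga. *Search Directions for Interior Linear Programming Methods.* Memorandum UCB/ERL M87/44, University of California, Berkeley, 1987.

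[6] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 1984.

[7] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optimization* 7, 1997.

[8] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Mathematics of Operations Research* 14, 1989.

[9] M. Mut and T. Terlaky. *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes.* Optimization Online, 2014.

[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[11] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming* 62, 1993.

[12] C. Roos and J.-Ph. Vial. A polynomial method of approximate centers for linear programming. *Mathematical Programming* 54, 1992.

[13] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* 62, 1996.
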